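# A Simple Proof of Constant-Time Approximate Counting in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbons and Tirthapura showed that the number of 1's among the last $N$ bits of a stream can be estimated deterministically, with relative error $\varepsilon$, using $O((1/\varepsilon)\log^2(\varepsilon N))$ bits and constant worst case time per item and per query. We give a simpler proof of this theorem. The results are as follows.

1. For a *single stream* of integers in $[0..R]$, and $\varepsilon N\ge 2$, a four-step algorithm estimates the window sum using $O((1/\varepsilon)\log^2(\varepsilon NR))$ bits and $O(1)$ worst case word operations per item and per query. The case $R=1$ is their counting theorem, and general $R$ gives their theorem on sums. The algorithm has no levels, timestamps or linked lists.
2. For the *positionwise union of distributed bit streams* with shared random bits, we give a condensed, self-contained proof of their randomized upper bound. Here the algorithm is theirs, and only the bookkeeping and analysis are shortened.

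## 1. Introduction

A monitor that watches a long stream often needs statistics about the recent past, but has no room to store it. The first problem of this kind is *Basic Counting*: estimate how many of the last $N$ bits are 1's. Datar et al. [6] found the optimal amount of memory for it. Gibbons and Tirthapura [8] then showed that the same memory allows constant worst case time for every operation. That result, Theorem 1 of [8], is the main subject of this paper.

### 1.1. *Data Stream Computations*

The *window* of size $n$ consists of the last $n$ items, or of the whole stream if fewer have arrived. Let $0<\varepsilon,\delta<1$. An *$\varepsilon$-approximation scheme* for a quantity $x$ is a deterministic algorithm whose answer $\hat x$ always satisfies $|\hat x-x|\le\varepsilon x$. An *$(\varepsilon,\delta)$-approximation scheme* is randomized, and meets this bound with probability at least $1-\delta$ for each fixed input and query.

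Space is measured in bits. For a single stream with items in $[0..R]$, $R\ge1$, we charge unit time for additions, subtractions, comparisons, shifts and Boolean operations on words of $O(\log N+\log R)$ bits. Logarithms are to base 2, and inside $O(\cdot)$ they are read as at least 1.

### 1.2. *A Sliding Window on a Single Stream*

The proof in [8] uses a *wave*, which records the positions of recent 1's at a hierarchy of sampling rates. After the basic wave is analyzed, it is modified in several ways:

- Each position is kept at only one level, found by a least-significant-bit computation.
- A sorted, doubly linked list is threaded through the levels.
- Positions are reduced modulo a power of two, and then recoded as differences to meet the bit bound.

Sums require a second wave, analyzed by simulating the first on a stream with repeated positions.

We keep one list of blocks of consecutive items, and record the length and sum of each block. Each new item becomes a block. Meanwhile a sweep travels from the newest block to the oldest, two blocks per item, and merges neighbors whenever their union is small enough.

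The point is that *the sweep may be late*. An overdue merge does no harm to accuracy, and its cost in space is easy to bound. A sweep over $m$ blocks refuses at most $C=O((1/\varepsilon)\log(\varepsilon NR))$ merges, and only about $m/2$ items arrive while it runs. So it leaves about $C+m/2$ blocks at most, and no sweep ever starts with more than $2C$.

### 1.3. *A Sliding Window on Distributed Streams*

In *Union Counting*, each of $t$ parties reads its own bit stream. The parties store common random bits in advance. At a query, all have read the same number of bits, and each sends one message to a Referee. The Referee estimates the number of window positions at which some stream has a 1. As in [8], the space bound applies to the parties and not to the Referee.

### 1.4. *Summary of Contributions*

1. Theorem 1 below implies Theorems 1 and 3 of [8], with all their time and space bounds. Its proof consists of two elementary lemmas and uses no outside result.
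2. Theorem 2 below is the Union Counting bound, Theorem 5 of [8]. We include it so that the distributed result also has a short, complete proof. The gain here is modest, and we claim no new algorithmic idea.

We do not revisit the lower bound or the distinct values algorithm of [8]. Section 2 discusses earlier work. Sections 3 and 4 prove the two theorems, and Section 5 extends the first to shorter windows.

## 2. Background and Related Work

The exponential histogram of Datar et al. [6] introduced the principle behind our error bound: a bucket should be small compared with everything newer. Its bucket sizes are powers of two, and one arrival can cause a cascade of merges. The flattened variant of Sun and Li [13] still has logarithmic worst case update time. Lee and Ting [11] study a more general problem, in which accuracy is required only above a threshold. Ben Basat et al. [4] obtain constant time for additive error, using blocks of length about $\varepsilon N$.

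The work closest to ours is the smooth histogram of Braverman and Ostrovsky [5]. It also keeps a single list, prunes it greedily, and bounds its length by geometric growth at every second entry. We borrow both the pruning and this way of counting. A smooth histogram traverses its whole list for each item, at a cost of $O((1/\varepsilon)\log N)$ for counting; see [14] for a recent account. Its entries also take $\Theta(\log N)$ bits each. We remove the first cost by slowing the traversal, and the second by capping block lengths at $\varepsilon N$.

Spreading a cleanup over later updates is an old technique, found in Baker's copying garbage collector [2] and in global rebuilding [12]. It has been applied to quantile summaries [1], [10] and to exact window aggregation [15]. Our contribution is the observation that these ingredients yield the counting and sum theorems of [8] directly. We are not aware of an earlier proof along these lines.

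The algorithm of Section 4 is the randomized wave of [8], which builds on coordinated sampling [7]. Summing variances over sampling levels is the usual way to analyze such schemes; see [7] and [3]. The accuracy proof in [8] quotes a lemma from [7], whereas ours includes the calculation.

## 3. The Deterministic Sweep

Let the items be integers in $[0..R]$. By decreasing $\varepsilon$ by a factor less than 2, we may assume that $1/\varepsilon$ is a power of two. Throughout this section we assume that, after this rounding, $\varepsilon N\ge1$.

### 3.1. *The Algorithm*

Picture the stream with its oldest item on the left. A *block* $b$ is a nonempty interval of items, represented by the pair $(\operatorname{len}(b),\operatorname{sum}(b))$. Let $\operatorname{tail}(b)$ be the sum of all items that have so far arrived after $b$. Call $b$ *light* if

$$\operatorname{len}(b)\le\varepsilon N\qquad\text{and}\qquad \operatorname{sum}(b)\le\varepsilon\cdot\operatorname{tail}(b).$$

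Tails never decrease, so a light block stays light.

We store a list of consecutive blocks ending at the newest item. The list is split into two double-ended queues: $A$ is the left part and $B$ is the right part. Both start empty. Each queue also maintains the total length and total sum of its blocks. Figure 1 gives the algorithm.

> **On arrival of an item $v$:**
>
> 1. Append the block $(1,v)$ to the right end of $B$.
> 2. If $\operatorname{len}(A)+\operatorname{len}(B)>N$, delete the leftmost block of $A$.
> 3. Do the following twice, stopping early if $A$ is empty. Remove the rightmost block $a$ of $A$, and let $b$ be the leftmost block of $B$. If $a\cup b$ is light, replace $b$ by $a\cup b$. Otherwise *refuse* the merge, and put $a$ at the left end of $B$.
> 4. If $A$ is empty, exchange the names $A$ and $B$.
>
> **On a query:** return $\operatorname{sum}(A)+\operatorname{sum}(B)$.

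**Fig. 1.** Estimating the sum of the last $N$ items.

The test in step 3 takes constant time, because $\operatorname{tail}(a\cup b)=\operatorname{sum}(B)-\operatorname{sum}(b)$. The steps are well defined. Step 1 makes $B$ nonempty, so $A$ is nonempty after every step 4, and step 2 deletes nothing on the first item.

Two invariants follow directly from the steps:

- **(I1)** After step 2 the list covers at most $N$ items. The first item of every deleted block is outside the window of size $N$.
- **(I2)** Every block, stored or deleted, is a single item or is light.

For (I1), note that a deletion occurs only when the list covers exactly $N+1$ items. For (I2), note that only light unions are ever formed.

### 3.2. *Proof of Correctness*

**Lemma 1.** *After any update, let $x$ be the sum of the window of size $n\le N$. Let $\hat x$ be the total sum of the stored blocks lying wholly inside that window. Then $\hat x\le x\le(1+\varepsilon)\hat x$.*

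*Proof.* The stored and deleted blocks together partition the stream. By (I1), no deleted block lies wholly inside the window. So the window consists of the blocks counted in $\hat x$, and possibly a proper part of one more block $c$. Such a block has at least two items, so it is light by (I2). Hence
$$0\le x-\hat x\le\operatorname{sum}(c)\le\varepsilon\cdot\operatorname{tail}(c)=\varepsilon\hat x.\qquad\square$$

**Lemma 2.** *Let $C=\lceil(6/\varepsilon)\log(1+\varepsilon NR)\rceil$. Neither queue ever holds more than $2C$ blocks.*

*Proof.* The exchanges in step 4 divide the execution into *rounds*, each starting with $B$ empty. We first show that a round has at most $C$ refusals.

Let $u_1,u_2,\dots$ be the unions refused in the round, in order. Each refusal starts a new leftmost block of $B$, and merges extend only that block, leftward. Thus $u_{i+2}$ lies wholly to the left of $u_i$, and it suffices to count the disjoint blocks $u_1,u_3,u_5,\dots$.

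These blocks all lie among the at most $N$ items covered by the list just after the round's first step 2. So at most $1/\varepsilon$ of them are longer than $\varepsilon N$.

Suppose that $h$ of them remain. Each such $u$ was refused because $\operatorname{sum}(u)>\varepsilon s$, where $s$ was its tail at that moment. As $\operatorname{sum}(u)$ is an integer, it is also at least 1. Therefore $\operatorname{sum}(u)\ge(1+\varepsilon s)/2$, and
$$1+\varepsilon\bigl(s+\operatorname{sum}(u)\bigr)\ \ge\ (1+\varepsilon/2)(1+\varepsilon s).$$
The next such block lies to the left of $u$ and is tested later, so its tail is at least $s+\operatorname{sum}(u)$. Also $s+\operatorname{sum}(u)\le NR$ always holds, by (I1). Chaining the $h$ inequalities gives
$$(1+\varepsilon/2)^h\le1+\varepsilon NR.$$
Since $\log(1+\varepsilon/2)\ge\varepsilon/2$, we get $h\le(2/\varepsilon)\log(1+\varepsilon NR)$. Since $\varepsilon NR\ge1$, the number of refusals is at most $2(1/\varepsilon+h)\le C$.

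Now suppose that a round starts with at most $2C$ blocks in $A$, as the first round does. During the round $A$ gains nothing, and it loses at least two blocks per item until it is empty. So the round lasts at most $C$ items. The queue $B$ gains one block per item and one per refusal, hence at most $2C$ in all. The next round therefore also starts with at most $2C$ blocks in $A$, and the lemma follows by induction. $\square$

The two lemmas give the main result.

**Theorem 1.** *Let $0<\varepsilon<1$ and $\varepsilon N\ge2$. There is an $\varepsilon$-approximation scheme for the sum of the last $N$ items of a stream of integers in $[0..R]$ that uses $O((1/\varepsilon)\log^2(\varepsilon NR))$ bits. It takes $O(1)$ worst case time per item and per query. In particular, Basic Counting is solved within these time bounds using $O((1/\varepsilon)\log^2(\varepsilon N))$ bits.*

*Proof.* Round $\varepsilon$ as above, which leaves $\varepsilon N\ge1$, and run the algorithm of Figure 1. By (I1), every stored block lies inside the window of size $N$. So Lemma 1 gives the error bound.

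A single item has length $1\le\varepsilon N$ and sum at most $R\le\varepsilon NR$. A merged block has length at most $\varepsilon N$, and sum at most $\varepsilon NR$ because its tail was at most $NR$ when it was formed. Thus every block fits in two fields of fixed width $\lceil\log(1+\varepsilon NR)\rceil$.

By Lemma 2, each queue fits in a circular array of $2C$ such cells. The arrays take $O((1/\varepsilon)\log^2(\varepsilon NR))$ bits. The totals and the array offsets take a further $O(\log(NR))=O(\log(1/\varepsilon)+\log(\varepsilon NR))$ bits, which is within the same bound.

An update makes a constant number of accesses at the ends of the arrays, and a constant number of word operations. Multiplication by $\varepsilon$ is a shift, and step 4 flips one bit. A query is one addition. $\square$

If $\varepsilon N<2$, the window has fewer than $2/\varepsilon$ items, and we simply store it together with its exact sum. This takes $O(1/\varepsilon)$ bits when $R=1$, and $O(1/\varepsilon)$ words in general. Thus Theorem 1 of [8] holds for all parameters. So does Theorem 3 of [8], which allows $O((1/\varepsilon)(\log N+\log R))$ words for sums.

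**Optimality of the bounds.** For an integer $k\le4\sqrt N$, every deterministic Basic Counting algorithm with relative error below $1/k$ needs at least $(k/16)\log^2(N/k)$ bits [6]. In that range, the space in Theorem 1 with $R=1$ is optimal up to a constant factor.

## 4. Randomized Waves

We now turn to Union Counting. In this section, finite field operations and operations on positions and indices take unit time.

### 4.1. *The Algorithm*

Let $M=2^d$ be the least power of two that is at least $\max(N,2)$, and let $K=\lceil32/\varepsilon^2\rceil$. Identify the residues $0,\dots,M-1$ with the elements of $GF(2^d)$. The parties share independent uniform field elements $q$ and $r$.

For $0\le l\le d$, a position with residue $u$ is *sampled at level $l$* if the field element $qu+r$, read as an integer, is less than $2^{d-l}$. For $u\ne u'$, the map $(q,r)\mapsto(qu+r,\,qu'+r)$ is a bijection. So the positions of a window are sampled at level $l$ pairwise independently, each with probability $2^{-l}$. The samples shrink as $l$ grows.

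**Updates.** For each level $l$, a party keeps a queue $Q_l$ in a circular array. Among its last $M$ positions, consider those that carry a 1 and are sampled at level $l$. The queue holds the residues of the latest $K$ of these, or of all of them if there are fewer.

When position $p$ arrives, with residue $u$, the party does the following at each level $l$ where $u$ is sampled:

1. If the oldest entry of $Q_l$ is $u$, remove it.
2. If the new bit is 1, append $u$, first dropping the oldest entry if $Q_l$ already has $K$ entries.

Step 1 handles all expiry, because the departing position $p-M$ has the same residue and the same levels as $p$. An entry $w$ lies in the window of size $n$ exactly when $(u-w)\bmod M<n$.

**Queries.** Call level $l$ *crowded* for a party if at least $K$ of its 1's in the window are sampled at that level. Equivalently, $Q_l$ has $K$ entries and the oldest lies in the window. If $l$ is not crowded, then $Q_l$ contains all the party's sampled 1's in the window.

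Every level below a crowded level is crowded. So party $j$ can find its lowest uncrowded level $l_j$ by binary search, taking $l_j=d$ if there is none. It sends $l_j$ and the entries of $Q_{l_j}$ that lie in the window. The Referee sets $L=\max_j l_j$. It counts the distinct received residues that are sampled at level $L$, and returns $2^L$ times this count.

### 4.2. *Proof of Correctness*

**Lemma 3.** *For any fixed streams and any window of size $n\le N$, the Referee's answer has relative error at most $\varepsilon$ with probability at least $3/4$.*

*Proof.* Let $x$ be the true count. If $x=0$ the answer is 0, so assume $x>0$. Let $X_l$ be the number of the $x$ counted positions that are sampled at level $l$. Then $X_0=x$. By pairwise independence, $2^lX_l$ has mean $x$ and variance at most $2^lx$.

Let $k\ge0$ be the least integer with $2^k\ge\varepsilon^2x/16$. We have $k\le d$ because $x\le M$. Put
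$$Z=\sum_{l=1}^{k}\,(2^lX_l-x)^2 .$$
If $k=0$ then $Z=0$. Otherwise $2^k<\varepsilon^2x/8$, and $\mathbf E Z\le2^{k+1}x<\varepsilon^2x^2/4$. By Markov's inequality, $Z<\varepsilon^2x^2$ with probability at least $3/4$.

Suppose this event holds. Then $|2^lX_l-x|<\varepsilon x$ for every $l\le k$. In particular $X_k<2x/2^k\le K$, so level $k$ is uncrowded for every party. Hence $L\le k$, and each party has sent all its 1's in the window that are sampled at level $L$. The answer is therefore $2^LX_L$, which is within $\varepsilon x$ of $x$. $\square$

**Theorem 2.** *With shared stored random bits, there is an $(\varepsilon,\delta)$-approximation scheme for Union Counting on $t$ streams over any window of size at most $N$. It uses $O(\log(1/\delta)\log^2N/\varepsilon^2)$ bits per party. Counting field operations at unit cost, it takes expected time $O(\log(1/\delta))$ per item and time $O(t\log(1/\delta)(\log\log N+1/\varepsilon^2))$ per query.*

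*Proof.* Run $m$ independent copies, where $m$ is the least odd integer that is at least $8\ln(1/\delta)$, and return the median answer. Hoeffding's inequality [9] says that the average of $m$ independent indicators exceeds its mean by $\gamma$ or more with probability at most $e^{-2m\gamma^2}$. Taking $\gamma=1/4$ and using Lemma 3, at least half the copies fail with probability at most $e^{-m/8}\le\delta$. Otherwise the median is accurate.

For each copy, a party stores $d+1$ queues of at most $K$ residues, their end indices, and $O(d)$ bits for $q$, $r$, the field and the current residue. This is $O(Kd^2)$ bits. An update evaluates $qu+r$ once and visits an expected $\sum_l2^{-l}<2$ levels.

A query costs each party $O(\log d+K)$ time per copy. The Referee counts distinct residues in $O(tK)$ time by marking them in an $M$-bit table, and then erases the marks. (A hash table does this in $O(tK)$ words and expected time.) The median is found in $O(m)$ time. $\square$

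## 5. Extensions

**Shorter windows.** The single stream structure also answers queries whose window size is not known in advance. For $R=1$, the following matches the bound given in [8].

**Corollary 1.** *Under the assumptions of Theorem 1, the same data structure estimates the sum of the last $n$ items, for any $n\le N$ given at query time. The relative error is at most $\varepsilon$, and the worst case query time is $O((1/\varepsilon)\log(\varepsilon NR))$.*

*Proof.* Scan the list from the right, adding up block sums while the total length stays at most $n$. Lemma 1 bounds the error, and Lemma 2 bounds the time. $\square$
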